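# Sinkhorn's Algorithm on Random Slices: a Sharp Threshold and an Iterated-Logarithm Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced-Sinkhorn divergences are computed by running Sinkhorn's algorithm on random one-dimensional projections of two point clouds. Consider $n$ points of diameter $R$ in $\mathbb R^d$, a regularization $\varepsilon$, and set $\kappa=R^2/(d\varepsilon)$. The analysis of Nadjahi et al. bounds the relaxation time of the algorithm, that is, the inverse of its linear rate, by $O(n^{4\kappa})$. We determine how far this can be improved. First, we prove that for $\kappa<1$ the relaxation time on a typical slice is bounded independently of $n$ and $d$. We then show that this fails for every $\kappa>1$, by constructing clouds whose typical slice has relaxation time at least $(\log\log n)^{\kappa/2-o(1)}$. This is optimal up to the constant in the exponent: every pair of clouds satisfies an upper bound of order $(\log\log n)^{C\kappa}$. Finally, we transfer both bounds to the iterates started from the usual initialization.

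## 1 Introduction

Sliced divergences compare two measures through their one-dimensional projections, and much of their appeal is computational [2]. In their general study of slicing, Nadjahi et al. [1] introduced the Sliced-Sinkhorn divergences, which require one run of Sinkhorn's algorithm [3] per direction. They observed that a random projection multiplies the largest squared distance among $n$ points by $O(\log n/d)$ [1, Proposition 2]. The classical convergence guarantee [4] is exponential in this distance, so it improves greatly. However, the factor $\log n$ sits in the exponent, and the resulting relaxation time is $O(n^{4\kappa})$, where
$$\kappa=\frac{R^2}{d\,\varepsilon}.$$

Comparison inequalities for sliced Wasserstein distances have since been sharpened [5, 6, 7], but to our knowledge this computational bound has not. General results on Sinkhorn's algorithm do not settle it either. The rates of [8] allow unbounded costs but are sublinear. The linear rates of [9, 10, 11] rely on densities, log-concavity or transport inequalities, which finite clouds lack. Those of [12] exclude the quadratic cost with Gaussian tails. The bounds of [13, 14] assume density conditions on the rows and columns of the kernel, which the row of an extreme projection need not satisfy.

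In this paper, we identify the worst-case dependence on $n$, assuming nothing about the data beyond its diameter. We first show that there is no dependence when $\varepsilon>R^2/d$ (Theorem 1), and that for any $\varepsilon$ the relaxation time is at most of order $(\log\log n)^{C\kappa}$ (Theorem 2). We then construct an example showing that both the threshold and the iterated logarithm are necessary: when $\varepsilon<R^2/d$, the relaxation time can exceed $(\log\log n)^{\kappa/2-o(1)}$ with probability tending to one (Theorem 3). So, as far as the speed of the algorithm is concerned, the $\log n$ of [1, Proposition 2] can be replaced by $\log\log\log n$, and for $\kappa>1$ by nothing of smaller order.

We finally turn the upper bounds into non-asymptotic guarantees (Theorem 4), and check that the usual initialization does suffer the slow rate in our example (Proposition 1).

## 2 Preliminaries and Technical Background

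**Notations.** Operations on vectors are entrywise, $\langle w\rangle$ is the mean of the entries of $w\in\mathbb R^n$, and $\bar w_p$ is the mean of its first $p$ entries. Monotonicity is meant in the weak sense. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Sinkhorn's algorithm on a slice.** Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$, not necessarily distinct, form a set of diameter at most $R$. Let $\theta$ be uniform on $\mathbb S^{d-1}$, and put
$$K_{ij}=\exp\big(-(\theta\cdot x_i-\theta\cdot y_j)^2/\varepsilon\big).$$
There is a unique doubly stochastic matrix $S=\mathrm{diag}(a^\star)K\,\mathrm{diag}(b^\star)$ with $a^\star,b^\star>0$. The optimal entropic plan between the projected clouds is $S/n$, and the regularized cost is $\varepsilon(\log n+\langle\log a^\star\rangle+\langle\log b^\star\rangle)$. Sinkhorn's algorithm computes
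$$b^{(0)}=\mathbf 1,\qquad a^{(k)}=1/(Kb^{(k)}),\qquad b^{(k+1)}=1/(K^\top a^{(k)}).$$
Substituting the iterates in the formula for the cost gives an error $\varepsilon E_k$, where
$$E_k=\langle\log(a^\star/a^{(k)})\rangle+\langle\log(b^\star/b^{(k)})\rangle .$$
This is also the relative entropy of the optimal plan with respect to the current one, so $E_k\ge0$.

**Relaxation time.** Let $s_2$ be the second singular value of $S$. The local contraction factor of the algorithm is $s_2^2$ [16], and we call
$$T(\theta)=1/(1-s_2^2)$$
its relaxation time. For $\delta\in(0,1)$, let $T_n(\kappa,\delta)$ be the least $t$ such that $\mathbb P(T(\theta)\le t)\ge1-\delta$ for all $d,R,\varepsilon$ with $R^2/(d\varepsilon)=\kappa$ and all clouds as above.

**The known bound.** The Birkhoff–Hopf inequality states that $s_2\le\tanh(\tau/4)$, where $\tau=\max\log\frac{K_{ij}K_{kl}}{K_{il}K_{kj}}$ (see [4] and [17, Proposition 9.21]). Hence $T\le e^{\tau/2}$. Using either $\tau\le2R^2/\varepsilon$ or [1, Proposition 2], one gets
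$$T(\theta)\le e^{\kappa d}\quad\text{for all }\theta,\qquad T_n(\kappa,\delta)\le\big(4\sqrt{2\pi}\,n^2/\delta\big)^{2\kappa}.\tag{1}$$
For the vertices of a regular simplex, $\tau$ is indeed of order $\kappa\log n$. A subpolynomial bound therefore cannot come from a better estimate of $\tau$.

## 3 The Relaxation Time of a Random Slice

In this section, we state our upper bounds and then the matching construction. All proofs are given in the appendix.

**Upper bounds.** We begin with the regime $\varepsilon>R^2/d$.

**Theorem 1.** *For every $\kappa<1$ there is $C_\kappa<\infty$ such that $T_n(\kappa,\delta)\le(2/\delta)^{C_\kappa}$ for all $n\ge2$ and $\delta\in(0,1)$.*

The next result holds for any regularization.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\kappa>0$, $n\ge16$ and $\delta\in(0,1)$,*
$$T_n(\kappa,\delta)\le C\left(\frac{(2+\kappa)\log\log n}{\delta}\right)^{C\kappa}.$$

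On the line, slow convergence requires a *bottleneck*: for some $m$, the $m$ most extreme points of the two projected clouds are matched almost only with each other. This forces an unusually large gap in the projections. A union bound over the dyadic values of $m$ would give a power of $\log n$. To gain a further logarithm, we show that only $(\log\log n)^{O(1)}$ of these values can be close to a bottleneck, even after perturbing $\theta$.

We use several classical tools: total positivity [18], monotone eigenvectors of monotone chains [19], Cheeger's inequality [20], Gaussian shifts, and the integration-by-parts bound on the free energy from spin glass theory [21].

**Lower bound.** We now show that the remaining dependence on $n$ cannot be removed.

**Theorem 3.** *Let $\kappa>1$ and $\eta>0$. For all large $n$, all $d\ge n$ and all $R>0$, there is a cloud $(x_i)_{i=1}^n$ in $\mathbb R^d$ of diameter $R$ such that, with $y_i=x_i$ and $\varepsilon=R^2/(d\kappa)$,*
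$$\mathbb P\big(T(\theta)\ge(\log\log n)^{\kappa/2-\eta}\big)\ge1-o(1)$$
*as $n\to\infty$, uniformly in $d$.*

The cloud consists of $N\asymp\log\log n$ groups of orthogonal vectors, whose largest projections grow geometrically. The multiplicities are tuned so that the top point of each group is close to indifferent between staying in place and exchanging mass with the previous group. In some group, the top point overshoots its usual position by an amount that has probability about $1/N$. That point is then nearly isolated in the optimal plan.

Combining the three theorems gives the following dichotomy.

**Corollary 1.** *Fix $\delta\in(0,1)$. If $\kappa<1$, then $\sup_nT_n(\kappa,\delta)<\infty$. If $\kappa>1$, then*
$$\frac\kappa2\le\liminf_{n\to\infty}\frac{\log T_n(\kappa,\delta)}{\log\log\log n}\le\limsup_{n\to\infty}\frac{\log T_n(\kappa,\delta)}{\log\log\log n}\le C\kappa .$$

A polynomial dependence on $1/\delta$ is also necessary. If both clouds are uniform on $\{0,Re_1\}$, then $T=\cosh^2(\kappa d\theta_1^2/2)$. Letting $d\to\infty$ gives $T_2(\kappa,\delta)\ge\delta^{-2\kappa+o(1)}$ as $\delta\to0$.

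## 4 Applications

The relaxation time describes the algorithm near its fixed point. In this section, we show that it also governs the iterates started from $b^{(0)}=\mathbf 1$.

He [15] recently gave a global bound in terms of the spectral gap and the distance to the optimal scaling. The next result is in the same spirit. Here the initial error enters only through an exponential moment, which on a random slice does not grow with $n$.

**Theorem 4.** *For any clouds and any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $k\ge0$,*
$$E_k\le2(1+20\kappa)\,(3/\delta)^{5/2}\exp\Big(-\frac{k}{7(1+20\kappa)\,T(\theta)}\Big).$$

Fix $\kappa$ and the failure probability. Reaching $E_k\le\eta$ on a slice then takes $O(\log(1/\eta))$ iterations if $\kappa<1$, and $O((\log\log n)^{C\kappa}\log(1/\eta))$ iterations in general. A union bound extends this to all directions of a Monte Carlo estimate.

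Conversely, the usual initialization does not avoid the slow mode of our example.

**Proposition 1.** *For the clouds of Theorem 3 and almost every $\theta$, $\ \lim_{k\to\infty}E_k^{1/k}=(1-1/T(\theta))^2$.*

For these clouds, any bound $E_k\le Ae^{-k/t}$ valid for all $k$ must therefore have $t\ge(T(\theta)-1)/2$, however large $A$ is. This is a statement about the linear rate. The isolated point carries little mass, so it need not delay a computation at low accuracy.

## 5 Conclusion

We showed that the worst-case rate of Sinkhorn's algorithm on a random slice changes at $\varepsilon=R^2/d$. Above this value it is independent of the number of points. Below it, the relaxation time is $(\log\log n)^{\Theta(\kappa)}$. Two questions remain open: the behavior at $\kappa=1$, and the exact constant in the exponent, which we expect to be the $1/2$ of Theorem 3.

## A Postponed proofs for Section 3

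After a translation and a dilation, we may assume that $R=\sqrt2$ and that the origin is one of the points. All points then have norm at most $\sqrt2$. Write $\theta=g/|g|$ with $g\sim\mathcal N(0,I_d)$. Let $u$ and $v$ be the vectors $(g\cdot x_i)$ and $(g\cdot y_j)$, sorted in decreasing order. Up to permutations of rows and columns,
$$K_{ij}=e^{-\beta(u_i-v_j)^2/2},\qquad\beta=\kappa d/|g|^2 .$$

### A.1 Entropic plans on the line

In this subsection, $u,v$ are arbitrary decreasing vectors and $\beta>0$. Every statement also holds with $u$ and $v$ exchanged.

Write $S_{ij}=\exp(\beta u_iv_j-f_i-h_j)$ and $P=S^\top S$. We have
$$S_{ij}S_{kl}=e^{\beta(u_i-u_k)(v_j-v_l)}S_{il}S_{kj}.\tag{S1}$$
The rows are therefore ordered by likelihood ratio, and so are the columns. Hence $S$ and $S^\top$ map decreasing vectors to decreasing vectors.

The potential $f_i$ is the value at $u_i$ of the convex function $t\mapsto\log\sum_le^{\beta tv_l-h_l}$, whose derivative at $u_k$ is $\beta(Sv)_k$. The same argument applies to $h$, so
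$$f_k-f_i\le\beta(u_k-u_i)(Sv)_k,\qquad h_l-h_j\le\beta(v_l-v_j)(S^\top u)_l.\tag{S2}$$

For $m\le n/2$ and $p\le n$, define
$$q_m=\frac1m\sum_{i\le m<j}S_{ij}=\frac1m\sum_{j\le m<i}S_{ij},\qquad Y_p=\frac1{p^2}\sum_{i,j\le p}\log(pS_{ij}).$$
A small $q_m$ is a bottleneck. The statistic $Y_p$ detects bottlenecks more crudely, but it is stable under perturbation.

**Lemma S1.** *Let $q=\min_{m\le n/2}q_m$, and let $q'$ be the same quantity for the sorted versions of $-u,-v$. Then $T\le8/\min(q,q')^2$.*

*Proof.* We may assume $s_2>0$. Decreasing vectors of mean zero span $\mathbf 1^\perp$, so one of them, $w$, has a nonzero component in the $s_2^2$-eigenspace of $P$. Then $s_2^{-2k}P^kw$ converges to a decreasing eigenvector.

Cheeger's inequality [20] says that some level set of this eigenvector has conductance at most $\sqrt{2/T}$. So, for some $1\le m<n$,
$$\sum_{j\le m<l}P_{jl}\le\sqrt{2/T}\,\min(m,n-m).$$
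The left side equals $\sum_i\pi_i(1-\pi_i)$, where $\pi_i=\sum_{j\le m}S_{ij}$ is decreasing. If $\pi_m\ge1/2$, keep the terms $i\le m$. Otherwise, keep the terms $i>m$. In both cases the sum is at least $\frac12\sum_{i\le m<j}S_{ij}$. ∎

Call $Q\ge0$ *admissible* if at most $n/8$ entries of $u$, and at most $n/8$ entries of $v$, are below $-Q$. In that case $u_k,v_k\ge-Q$ for all $k\le\lceil3n/4\rceil$.

**Lemma S2.** *Let $Q$ be admissible, and suppose that $m\le n/2$ and $q_m\le1/16$. Let $p$ be the largest power of two not exceeding $\lceil m/4\rceil$, and set $\lambda=\beta(v_p+Q)\ge0$. Then:*

*(a) There is $k$ with $p<k\le\min(16p,n)$, $u_k\ge-Q$ and $\lambda(u_p-u_k)\ge2\log\frac1{8q_m}$.*

*(b) $\sum_{k\le p}e^{\lambda u_k}\ge\frac1{25}\sum_{k\le n}e^{\lambda u_k}$.*

*(c) $Y_p\ge-\log32-2\beta|\hat u||\hat v|/p$, where $\hat u=(u-u_m)_+$ and $\hat v=(v-v_m)_+$.*

*Proof.* We have $p>m/8$ and $p-1<m/4$. Hence
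$$\sum_{p\le i,j\le m}S_{ij}\ge m(1-q_m)-2(p-1)\ge m/4.\tag{S3}$$

Let $I=\{k:5m/4\le k\le\lceil3n/4\rceil\}$ and $J=\{l>m:v_l\ge-Q\}$. Take $k\in I$. By monotonicity of the rows, row $k$ puts mass at most $mq_m/(k-m)\le1/4$ on the first $m$ columns. Likewise it puts mass at most $(n/8)/(n-k+1)\le1/2$ on $\{l:v_l<-Q\}$. So it puts mass at least $1/4$ on $J$.

By (S1), $S_{il}S_{kj}\ge S_{ij}S_{kl}e^{-\lambda(u_p-u_k)}$ for $p\le i,j\le m$, $k\in I$ and $l\in J$. Summing over these indices gives $(mq_m)^2\ge\frac m{16}\sum_{k\in I}e^{-\lambda(u_p-u_k)}$, that is,
$$\sum_{k\in I}e^{-\lambda(u_p-u_k)}\le16mq_m^2.\tag{S4}$$

(a) The terms of (S4) decrease, and at least $m/4$ of them have index at most $\lceil3m/2\rceil$. Take $k=\lceil3m/2\rceil$.

(b) By (S4), the terms $e^{-\lambda(u_p-u_k)}$ with $p<k\le\lceil3n/4\rceil$ sum to at most $5m/4+m/16$. The later terms are no larger and no more numerous. So the sum over all $k>p$ is at most $3m\le24p$, while the sum over $k\le p$ is at least $p$.

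(c) By (S3), there are $i,j\in[p,m]$ with $pS_{ij}\ge1/32$. For $k,l\le p$, (S2) gives
$$\begin{aligned}\beta^{-1}\log\frac{S_{kl}}{S_{ij}}&\ge(u_k-u_i)(v_l-v_j)-(u_k-u_i)\big((Sv)_k-v_j\big)-(v_l-v_j)\big((S^\top u)_l-u_i\big)\\&\ge-\hat u_k(S\hat v)_k-\hat v_l(S^\top\hat u)_l .\end{aligned}$$
Average over $k,l\le p$, and use the Cauchy–Schwarz inequality with $\|S\|=1$. ∎

**Lemma S3.** *(a) For $p<p'$,*
$$\log(p'/p)\le-Y_p-Y_{p'}+\beta(\bar u_p-\bar u_{p'})(\bar v_p-\bar v_{p'}).$$

*(b) Let $U_p=\overline{(u_+)}_p+\langle u_-\rangle$, and define $V_p$ likewise from $v$. Replace $u,v$ by decreasing vectors within $\ell$ of them in the supremum norm, keeping $\beta$ fixed. Then $Y_p$ changes by at most $4\beta\ell(U_p+V_p+2\ell)$.*

*Proof.* (a) Average the logarithm of (S1) over $i,j\le p$ and $k,l\le p'$. By Jensen's inequality, the averages of $\log S_{il}$ and $\log S_{kj}$ are each at most $-\log p'$.

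(b) First move $u$ along a segment in unit time, so that $\|\dot u\|_\infty\le\ell$. Normalize $\langle h\rangle=0$. The potentials are smooth by the implicit function theorem. Differentiating the row sums, and then the column sums, gives
$$\dot f_i=\beta\dot u_i(Sv)_i-(S\dot h)_i,\qquad\big((I-P)\dot h\big)_j=\beta\sum_i\dot u_iS_{ij}\big(v_j-(Sv)_i\big).$$
Let $\mathrm{Cov}_i$ denote covariance under row $i$. If $w$ is decreasing, then $\mathrm{Cov}_i(v,w)\ge0$. Therefore
$$|w\cdot(I-P)\dot h|=\beta\Big|\sum_i\dot u_i\,\mathrm{Cov}_i(v,w)\Big|\le\beta\ell\sum_i\mathrm{Cov}_i(v,w)=\beta\ell\;w\cdot(I-P)v .$$
Let $\chi\in[0,1]^n$ be decreasing with sum $p$. The vector $w=\sum_{k\ge0}P^k(\chi-\langle\chi\rangle)$ is decreasing, and we obtain
$$|\chi\cdot\dot h|\le\beta\ell\,(\chi-\langle\chi\rangle)\cdot v\le\beta\ell pV_p .$$
Since $v_-$ is increasing, we also have $\sum_j\chi_j|v_j|\le pV_p$.

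Let $\chi_0$ be the indicator of $\{1,\dots,p\}$ and $\chi_1=S^\top\chi_0$. Both are vectors of the above kind, and
$$p\dot Y_p=\beta\bar v_p\sum_{i\le p}\dot u_i-\beta\sum_{i\le p}\dot u_i(Sv)_i+\chi_1\cdot\dot h-\chi_0\cdot\dot h .$$
Each of the four terms is at most $\beta\ell pV_p$ in absolute value. So moving $u$ changes $Y_p$ by at most $4\beta\ell V_p$, and it changes $U_p$ by at most $2\ell$. Now move $v$ in the same way. ∎

### A.2 Proof of Theorem 1

We begin with two observations that also serve for Theorem 2. First, $g$ and $-g$ have the same law, so Lemma S1 gives
$$\mathbb P(q<q_*)\le\delta/2\quad\Longrightarrow\quad\mathbb P(T\le8/q_*^2)\ge1-\delta.\tag{S5}$$
Second, each projection is a centered Gaussian of variance at most $2$. By Markov's inequality, with probability at least $1-\delta/12$,
$$\langle e^{u^2/8}\rangle+\langle e^{v^2/8}\rangle\le36/\delta.\tag{S6}$$
On this event $Q=\sqrt{8\log(288/\delta)}$ is admissible and $\langle u_-\rangle,\langle v_-\rangle\le Q$. Moreover, all projections are at most $\sqrt{8\log(36n/\delta)}$ in absolute value.

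In the rest of this subsection, constants may depend on $\kappa<1$. Fix $\kappa<\rho<\rho'<1$ and let $L=\log(2/\delta)$. By (1), we may assume $d\ge CL$. Then $\beta\le\rho$ with probability at least $1-\delta/12$.

Let $\Phi(\lambda)=\log\sum_ie^{\lambda g\cdot x_i}$ and $w_i=e^{\lambda g\cdot x_i-\Phi(\lambda)}$. For $\lambda\ge0$, Gaussian integration by parts gives
$$\mathbb E\,\Phi'(\lambda)=\frac\lambda2\,\mathbb E\sum_{i,k}w_iw_k|x_i-x_k|^2\le\lambda .$$
Thus $\Phi(t)-\Phi(\rho't)$ has mean at most $(1-\rho'^2)t^2/2$. It is a $3t$-Lipschitz function of $g$. Consider the event
$$\Phi(t)-\Phi(\rho't)\ge(1-\rho')t^2-\log25.\tag{S7}$$
It requires a deviation of at least $(1-\rho')^2t^2/2-\log25$, so by Gaussian concentration its probability is at most $e^{-ct^2}$ for $t\ge C$.

Choose an integer $t_0\le C\sqrt L$ large enough for the following two properties:

- With probability at least $1-\delta/12$, (S7) fails for all integers $t\ge t_0$ and for both clouds.
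- For all $t\ge t_0$, $\rho(t+1+Q)\le\rho't$.

Work on the intersection of the three good events, and suppose $q_m\le1/16$. Take $p$ from Lemma S2, and assume by symmetry that $u_p\ge v_p$.

If $t=\lfloor u_p\rfloor\ge t_0$, then $\lambda=\beta(v_p+Q)\le\rho't$. The share of the first $p$ terms in $\sum_ke^{\lambda u_k}$ increases with $\lambda$, so Lemma S2(b) also holds at $\rho't$. This gives $e^{\Phi(t)}\ge\frac1{25}e^{(1-\rho')t^2}e^{\Phi(\rho't)}$, which is the excluded event (S7).

Hence $v_p\le u_p<t_0$, and Lemma S2(a) gives $2\log\frac1{8q_m}\le(t_0+Q)^2\le CL$. We conclude by (S5). ∎

### A.3 Proof of Theorem 2

For $p\le k$, let $\Gamma_{p,k}=(u_p)_+^2-(u_k)_+^2$. The next lemma says that any set on which this spacing is large has much smaller measure than a thin neighborhood of it.

**Lemma S4.** *Let $p<k$ and $t,\Lambda>0$, and put $s=\Lambda/(100t)$. Let $F\subset\mathbb R^d$ be a nonempty Borel set on which $t\le u_p\le2t$ and $\Gamma_{p,k}\ge\Lambda$. Let $F^+$ be its open $2s$-neighborhood. Then $s\le\min(t/25,\sqrt\Lambda/50)$ and*
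$$\mathbb P(F)\le(k/p)\,e^{-\Lambda/200}\,\mathbb P(F^+).$$

*Proof.* The bounds on $s$ follow from $\Lambda\le4t^2$. On $F$ we have $u_p-u_k\ge\Lambda/(4t)=25s$.

Rank the points $x_i$ by decreasing projection, breaking ties by index. Let $g\in F$, let $x_i$ have rank at most $p$, and put $g'=g-sx_i\in F^+$. Every projection moves by at most $2s$, so $x_i$ has rank at most $k$ under $g'$. The Gaussian density $\varphi$ satisfies
$$\varphi(g)/\varphi(g')=e^{-sg\cdot x_i+s^2|x_i|^2/2}\le e^{-st+s^2}\le e^{-\Lambda/200}.$$
Therefore
$$\mathbb P(F,\ \mathrm{rank}(x_i)\le p)\le e^{-\Lambda/200}\,\mathbb P(F^+,\ \mathrm{rank}(x_i)\le k).$$
Summing over $i$ gives the claim. ∎

On $F^+$ we have $t/2\le u_p\le3t$. Summing the lemma over $t\in2^{\mathbb Z}$ therefore yields
$$\mathbb P(\Gamma_{p,k}\ge\Lambda)\le C(k/p)e^{-\Lambda/200}.\tag{S8}$$

We can now prove the theorem. Set
$$L=\log\frac{(2+\kappa)\log\log n}\delta,\qquad X=\log\frac{(2+\kappa)\log n}\delta,\qquad\Lambda=C_1L .$$
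Here $C_1$ is a large absolute constant, chosen last and such that $\Lambda\ge Q^2$. The constants $C$ in Steps 1–4 do not depend on $C_1$. Note that $\log2\le L\le X\le e^L$. By (1), we may assume $d\ge CL$.

**Step 1: a good event.** Let $\mathcal G$ be the event on which $\beta\le4\kappa$, (S6) holds, and both clouds satisfy
$$\Gamma_{p,k}\le C(\log(k/p)+X)\qquad\text{for all }p\le k\le n.\tag{S9}$$
Then $\mathbb P(\mathcal G)\ge1-\delta/4$. Indeed, to obtain (S9), apply (S8) to the $O(\log^2n)$ pairs of indices that are powers of two or equal to $n$, and round $p$ down and $k$ up.

For $i\le k\le n/2$, we have $u_i-u_k\le\sqrt{\Gamma_{i,k}}+Q$ on $\mathcal G$. So on $\mathcal G$, for such indices and for both clouds,
$$(u_i-u_k)^2\le C(\log(k/i)+X),\qquad\frac1k\sum_{i\le k}(u_i-u_k)^2\le CX.\tag{S10}$$

**Step 2: consequences of a bottleneck.** Suppose that $g\in\mathcal G$ and $q_m<q_*:=e^{-8\kappa\Lambda}/16$. Take $p,k$ from Lemma S2. We treat the case $u_p\ge v_p$. The other case is symmetric and only doubles the final probability.

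Lemma S2(a) gives $(u_p+Q)(u_p-u_k)>4\Lambda\ge4Q^2$. Since $u_k\ge-Q$, this forces $u_p>Q$. It follows that
$$4\Lambda<2u_p\cdot2\big(u_p-(u_k)_+\big)\le4\Gamma_{p,k}.$$
Lemma S2(c) and (S10) give $Y_p\ge-C(1+\kappa)X$. Hence $g$ belongs to one of the sets
$$F_{p,t}=\mathcal G\cap\big\{t\le u_p\le2t,\ \ v_p\le u_p,\ \ \Gamma_{p,\min(16p,n)}\ge\Lambda,\ \ Y_p\ge-C(1+\kappa)X\big\}.$$
Here $p\le n/2$ and $t$ are powers of two, and $\sqrt\Lambda/2\le t\le\sqrt{8\log(36n/\delta)}$. There are at most $CX$ such values of $t$.

**Step 3: the neighborhoods overlap little.** Fix $t$, and let $s$ be as in Lemma S4. We claim that any $g'\in\mathbb R^d$ lies in $F_{p,t}^+$ for at most $C(1+\kappa)^4(X+\Lambda)$ values of $p$.

Let $\mathcal P$ be the set of these values, and assume it is nonempty. Fix one $g\in\mathcal G$ within $2s$ of $g'$. From now on, all quantities are evaluated at $g$.

For each $p\in\mathcal P$ there is $\tilde g\in F_{p,t}$ with $|\tilde g-g|\le4s$. The projections at $g$ and $\tilde g$ differ by at most $6s\le t/4$. Together with (S10), this gives
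$$t/2\le\max(u_p,v_p)\le3t,\qquad U_p+V_p\le C(t+\sqrt X).$$
The matrix $S$ depends only on the direction. It is therefore the same at $\tilde g$ and at $|g|\tilde g/|\tilde g|$. The latter vector is within $8s$ of $g$ and has the same $\beta$ as $g$. Lemma S3(b) with $\ell=12s$ now yields
$$Y_p\ge-C(1+\kappa)X-C\kappa s(t+\sqrt X)\ge-C(1+\kappa)(X+\Lambda)\qquad(p\in\mathcal P).$$

Let $\eta\in(0,1)$. Split $\mathcal P$ into at most $C/\eta$ classes, according to which of $u_p,v_p$ is larger and which interval of a grid of mesh $\eta t$ contains that value. Take $p<p'$ in one class, say with $u$ the larger, and put $D=\log(p'/p)$. Since $u_p+u_{p'}\ge t$, (S9) gives
$$(u_p-u_{p'})^2\le\eta\,\Gamma_{p,p'}\le C\eta(D+X).$$
Using also (S10), we get
$$0\le\bar u_p-\bar u_{p'}\le C\sqrt X+C\sqrt{\eta(D+X)},\qquad0\le\bar v_p-\bar v_{p'}\le C\sqrt{D+X}.$$
By Lemma S3(a),
$$D\le C(1+\kappa)(X+\Lambda)+C\kappa\sqrt{X(D+X)}+C\kappa\sqrt\eta\,(D+X).$$
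Choose $\eta=c/(1+\kappa)^2$ with $c$ small. Then $D\le C(1+\kappa)^2(X+\Lambda)$. The elements of $\mathcal P$ are powers of two, so each class has at most $C(1+\kappa)^2(X+\Lambda)$ elements. This proves the claim.

**Step 4: summation.** By Lemma S4 and Step 3,
$$\mathbb P(\mathcal G,\ q<q_*)\le32e^{-\Lambda/200}\sum_t\sum_p\mathbb P(F^+_{p,t})\le CX(1+\kappa)^4(X+\Lambda)e^{-\Lambda/200}.$$
The quantities $X$, $1+\kappa$ and $1/\delta$ are all at most $e^L$. So the right side is at most $\delta/4$ for $C_1$ large enough. By (S5), $T\le2^{11}e^{16C_1\kappa L}$ with probability at least $1-\delta$. ∎

### A.4 Proof of Theorem 3

Here constants may depend on $\kappa$ and $\eta$. We fix the following parameters:

- $\gamma\in(1,\kappa)$ and $\sigma\in(0,1)$ such that $\gamma\sigma/2>\kappa/2-\eta$;
- $\alpha\in(1/\gamma,1)$;
- $\rho>2$ such that $\kappa':=\kappa(1-1/\rho)>\gamma$ and $\kappa(1-1/\rho)^2\ge1$.

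**Step 1: the cloud.** For a large integer $N$, set
$$H=\sigma\log N,\qquad m=2+\lceil\log\log N/\log(1/\alpha)\rceil .$$
Let $t_0=0$. For $1\le r\le N$, let
$$t_r=\rho^{N+r},\qquad\Delta_r=t_r-t_{r-1},\qquad n_r=\big\lceil\sqrt{2\pi}\,t_re^{t_r^2/2}\big\rceil .$$
Put $\omega_r=(\kappa'-\gamma/2)H$ if $m$ divides $r$, and $\omega_r=0$ otherwise.

Group $0$ consists of the origin. Group $r\ge1$ consists of $n_r$ standard basis vectors, and different groups use different vectors. We call these distinct points *atoms*. Each atom of group $r$ is repeated $M_r$ times, where
$$M_N=1,\qquad M_{r-1}=M_r\big\lceil e^{\kappa\Delta_r^2+2\omega_r}\big\rceil .$$
The diameter is $\sqrt2$. Since $\kappa\Delta_l^2\ge t_l^2$, for every $r\ge0$ we have
$$\sum_{l>r}n_lM_l/M_r\le\sum_{l=1}^Nn_le^{-t_l^2}\le e^{-N}.\tag{S11}$$

The number of points $n(N)$ satisfies $\log n(N)\le C\rho^{4N}$. Given $n$, take the largest $N$ with $n(N)\le n$, so that $N\ge c\log\log n$. Multiply all multiplicities by $\lfloor n/n(N)\rfloor$, and put the remaining points at the origin. This preserves (S11), as well as
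$$\log(M_{r-1}/M_r)=\kappa\Delta_r^2+2\omega_r+O(1).$$

**Step 2: the projections.** The nonzero atoms $B$ have independent standard Gaussian projections $u_B=g\cdot B$. For $B$ in group $r\ge1$, let $\xi_B=t_r(u_B-t_r)$. Let $A_r$ be the atom of group $r$ with the largest projection $\tau_r$, and put
$$\xi_r=\xi_{A_r},\qquad\Omega_r=\sum_{B\in\text{group }r}e^{\alpha\gamma(\xi_B-\xi_r)},\qquad\zeta_r=1+|\xi_r|+\log\Omega_r .$$
For the origin $A_0$, set $\tau_0=0$ and $\Omega_0=\zeta_0=1$.

The mean density of the points $\xi_B$ of group $r$ lies between $e^{-y-y^2/(2t_r^2)}$ and $2e^{-y}$. For $0\le x\le t_r^2$, it follows that
$$\mathbb P(\xi_r>x)\le2e^{-x},\qquad\mathbb P(\xi_r<-x)\le e^{-x},\qquad\mathbb E\sum_Be^{\alpha\gamma\xi_B}\mathbf 1_{\xi_B\le x}\le Ce^{(\alpha\gamma-1)x}.$$
By Markov's inequality, $\mathbb P(\zeta_r>1+Cx)\le Ce^{-x}$. In particular, $\mathbb P(\zeta_r\le C_2)\ge1/2$ for some constant $C_2$.

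We also have $d\ge n\ge e^{t_N^2/2}$. So the event
$$\mathcal E=\big\{\max_r\zeta_r\le C\log N,\ \ |\beta-\kappa|\,t_N^2\le1\big\}$$
has probability tending to one. We work on $\mathcal E$, with $N$ large.

Write $K(u,u')=e^{-\beta(u-u')^2/2}$. Since $\tau_r=t_r+\xi_r/t_r$, we have $\beta(\tau_r-\tau_{r-1})\ge\gamma t_r$. Expanding the square gives
$$c_r:=\log\Big(\sqrt{M_{r-1}/M_r}\;K(\tau_r,\tau_{r-1})\Big)=\omega_r-\kappa\frac{\Delta_r}{t_r}\xi_r+O(\zeta_{r-1}).\tag{S12}$$
Note that $\kappa\Delta_r/t_r=\kappa'$ for $r\ge2$, and that $|c_r|\le C\log N$.

**Step 3: the plan.** The kernel is symmetric, so we may take $a^\star=b^\star$. This vector is constant on the copies of each atom. Let $M_B$ be the multiplicity of $B$, and put $w_B=a_B^\star\sqrt{M_B}$. The row sums read
$$1=w_A\sum_Bw_B\sqrt{M_B/M_A}\;K(u_A,u_B).\tag{S13}$$
The term $B=A$ is $w_A^2$, so $w_A\le1$. Write $w_r=w_{A_r}$. For $r\ge1$, the Rayleigh quotient of $S$ at the centered indicator of the copies of $A_r$ is
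$$\frac{w_r^2-M_r/n}{1-M_r/n}\ge1-2(1-w_r^2).$$
Therefore
$$1/T\le4(1-w_r^2).\tag{S14}$$
We estimate (S13) at $A=A_r$ by splitting the sum into three parts.

*Higher groups.* The $M_r$ copies of $A_r$ have identical rows, and each column sums to one. By (S11), the higher groups contribute at most $e^{-N}$. In particular, $w_0^2\ge1-e^{-N}$.

*Lower groups.* These contribute $w_rz_r$, where
$$z_r=\sum_{B\in\text{groups}<r}w_B\sqrt{M_B/M_r}\;K(\tau_r,u_B).$$
For $B$ in group $l<r$, we have $K(\tau_r,u_B)\le K(\tau_r,\tau_l)e^{-\beta(\tau_r-\tau_l)(\tau_l-u_B)}$. So group $l$ contributes at most $\Omega_l\sqrt{M_l/M_r}\,K(\tau_r,\tau_l)$ to $z_r$. For $l\le r-2$, this is at most
$$\Omega_l\exp\Big(\sum_{k=l+1}^rc_k-\beta(\tau_r-\tau_{r-1})(\tau_{r-1}-\tau_{r-2})\Big)\le\exp(CN\log N-c\rho^{2N}).$$
Consequently,
$$w_{r-1}e^{c_r}\le z_r\le2\Omega_{r-1}e^{c_r}.\tag{S15}$$

*The same group.* Let $B$ be in group $r$, and let $u'\le\tau_{r-1}$. Then
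$$\frac{K(u_B,u')}{K(\tau_r,u')K(\tau_r,u_B)}=e^{\beta(\tau_r-u')(\tau_r-u_B)}\ge e^{\gamma(\xi_r-\xi_B)}.$$
Keeping only the lower groups in the equation (S13) for $B$, we deduce
$$w_BK(\tau_r,u_B)\le\min\big(1,\ z_r^{-1}e^{\gamma(\xi_B-\xi_r)}\big).$$

Combining the three parts, and using $\min(1,y)\le y^\alpha$ for the first inequality, we obtain
$$1-e^{-N}\le w_r\big(z_r+z_r^{-\alpha}\Omega_r\big),\tag{S16}$$
$$1-w_r^2\le z_r+z_r^{-1}\sum_{B\in\text{group }r,\ B\ne A_r}e^{\gamma(\xi_B-\xi_r)}+e^{-N}.\tag{S17}$$
Let $\ell_r=-\log w_r\ge0$. From (S12), (S15) and (S16),
$$\ell_r\le\alpha\ell_{r-1}+C(\omega_r+\zeta_r+\zeta_{r-1}).\tag{S18}$$
Since $\alpha<1$, it follows that $\ell_r\le C\log N$ for all $r$.

**Step 4: some top atom is isolated.** Call a positive multiple $r\le N$ of $m$ *successful* if the following three conditions hold:

- $\zeta_l\le C_2$ for all $r-m<l<r$;
- $\xi_r\in[H,H+1]$;
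- the other atoms of group $r$ have $\xi_B\le0$ and satisfy $\sum_{B\ne A_r}e^{\gamma\xi_B}\le C_3$.

Any given $n_r-1$ atoms of group $r$ all have $\xi_B\le0$ with probability at least $(1-2/n_r)^{n_r}\ge e^{-3}$. Also $\mathbb E\sum_Be^{\gamma\xi_B}\mathbf 1_{\xi_B\le0}\le C$. Take $C_3$ large and sum over the choice of the top atom. The last two conditions then hold with probability at least $ce^{-H}$.

Thus $r$ is successful with probability at least $c2^{-m}N^{-\sigma}$. These $\lfloor N/m\rfloor$ events involve disjoint sets of groups, so they are independent. Since $m2^m\le(\log N)^C$ and $\sigma<1$, some $r$ is successful with probability tending to one.

Suppose that $\mathcal E$ holds and $r$ is successful. Iterating (S18) over the indices $r-m+2,\dots,r-1$ gives
$$\ell_{r-1}\le C\alpha^{m-2}\log N+C\le C .$$
By (S12) and (S15), $z_r$ is within a constant factor of $e^{\omega_r-\kappa'H}=e^{-\gamma H/2}$. Then (S17) gives $1-w_r^2\le Ce^{-\gamma H/2}$. By (S14),
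$$T\ge cN^{\gamma\sigma/2}\ge(\log\log n)^{\kappa/2-\eta}$$
for all large $n$. ∎

## B Postponed proofs for Section 4

Put $A_k=a^\star/a^{(k)}$ and $B_k=b^\star/b^{(k)}$. In these variables the algorithm reads
$$A_k=S(1/B_k),\qquad B_{k+1}=S^\top(1/A_k).$$

### B.1 Proof of Theorem 4

**Lemma S5.** *Let $\lambda\in(0,1]$ and $\mathcal L_k=\big(\langle A_k^\lambda\rangle\langle B_k^\lambda\rangle\big)^{1/2}$. For any positive kernel,*
$$E_k\le\frac2\lambda(\mathcal L_k-1)\le\frac2\lambda\Big(1-\frac\lambda{7T}\Big)^k(\mathcal L_0-1).$$

*Proof.* Jensen's inequality gives $0\le\lambda E_k\le2\log\mathcal L_k$. This proves the first bound.

Write $A=A_k$ and $B=B_k$. Draw $(i,j)$ from $S/n$, and let $Z=A_iB_j$. Then $\mathbb E[1/Z\mid i]=1$ and $\mathbb E[1/Z\mid j]=(B_{k+1}/B)_j$. By the first identity,
$$D:=\mathbb E\big[B_j^\lambda(1-1/Z)\big]=\mathbb E\big[A_i^{-\lambda}(Z^\lambda-1)(1-1/Z)\big].$$
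By the second identity and $y^\lambda\le1+\lambda(y-1)$,
$$\langle B_{k+1}^\lambda\rangle\le\langle B^\lambda\rangle-\lambda D .$$
For all $Z>0$,
$$(Z^\lambda-1)(1-1/Z)\ge\max\big\{(Z^{\lambda/2}-1)^2,\ Z^\lambda-1-\lambda(1-1/Z)\big\}.$$
Moreover, by the definition of $s_2$, any vectors $F,G$ satisfy $\mathbb E(F_i-G_j)^2\ge\max(\mathrm{Var}\,F,\mathrm{Var}\,G)/T$. Hence
$$TD\ge\max\big(\mathrm{Var}\,A^{-\lambda/2},\ \mathrm{Var}\,B^{\lambda/2}\big),\qquad D\ge\langle B^\lambda\rangle-\langle A^{-\lambda}\rangle .$$
The same argument for the next half-step gives a number $D'$ with $\langle A_{k+1}^\lambda\rangle\le\langle A^\lambda\rangle-\lambda D'$ and $TD'\ge\mathrm{Var}\,A^{\lambda/2}$.

Let $\varrho=D/\langle B^\lambda\rangle+D'/\langle A^\lambda\rangle$, so that $\mathcal L_{k+1}\le\mathcal L_ke^{-\lambda\varrho/2}$. With $F=A^{\lambda/2}$, we have shown
$$\mathrm{Var}\,F\le T\varrho\langle A^\lambda\rangle,\qquad\mathrm{Var}(1/F)\le T\varrho\langle B^\lambda\rangle,\qquad\langle F^{-2}\rangle\ge(1-\varrho)\langle B^\lambda\rangle .$$
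If $T\varrho\le1/3$, these bounds and $T\ge1$ imply
$$1=\langle F\rangle\langle1/F\rangle+\mathrm{Cov}(F,1/F)\ge\mathcal L_k(1-2T\varrho)-\mathcal L_kT\varrho .$$
So in all cases $\varrho\ge(1-1/\mathcal L_k)/(3T)$. Using $e^{-y}\le1-6y/7$ on $[0,1/6]$, we conclude that $\mathcal L_{k+1}\le\mathcal L_k-\lambda(\mathcal L_k-1)/(7T)$. ∎

It remains to bound $\mathcal L_0$. Keep the normalization of Appendix A, but use $\sqrt d\,\theta$ in place of $g$, so that $\beta=\kappa$. The even moments of its projections are at most the Gaussian ones. Hence
$$M:=\max\big(\langle e^{u^2/8}\rangle,\langle e^{v^2/8}\rangle\big)\le3/\delta$$
with probability at least $1-\delta$. Take $\lambda=1/(1+20\kappa)$.

Up to an additive constant, $\log b^\star=\kappa v^2/2-h$. By (S2),
$$\log b_j^\star-\log b_l^\star\le\omega_j+\omega_l,\qquad\text{where }\omega=\kappa\big(\tfrac32v^2+(S^\top u)^2\big).$$
We have $\lambda\omega\le\frac35\cdot\frac{v^2}8+\frac25\cdot\frac{(S^\top u)^2}8$, so convexity gives $\langle e^{\lambda\omega}\rangle\le M$. Averaging the previous display over $l$ then yields
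$$\langle(b^\star)^\lambda\rangle\le M^2e^{\lambda\langle\log b^\star\rangle}.$$
The same bound holds for $a^\star$.

By Jensen's inequality, the average of $\log(nS_{ij})$ over all pairs is nonpositive. Hence
$$\langle\log(na^\star)\rangle+\langle\log b^\star\rangle\le\kappa(\langle u^2\rangle+\langle v^2\rangle)\le16\kappa\log M .$$
Finally, $B_0=b^\star$ and $A_0\le na^\star$. Therefore $\mathcal L_0^2\le M^5$, and Lemma S5 completes the proof. ∎

### B.2 Proof of Proposition 1

Let $z_k=\log B_k-\langle\log B_k\rangle$. The map $z_k\mapsto z_{k+1}$ is analytic in $(\theta,z_k)$. It fixes $0$, where its derivative is $P$ restricted to $\mathbf 1^\perp$. The initial point $z_0$ is analytic in $\theta$, and $z_k\to0$ by [4]. Moreover,
$$E_k=\langle\log Se^{-z_k}\rangle=\tfrac1{2n}\,z_k\cdot(I-P)z_k+O(|z_k|^3).$$
So it suffices to prove that $|z_k|^{1/k}\to\mu:=s_2^2$. Linearization gives $\limsup_k|z_k|^{1/k}\le\mu$, and we now prove the reverse inequality.

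Let $\mathcal U$ be the set of directions for which the projections are not all equal. Its complement is empty or a subsphere of codimension at least two. Thus $\mathcal U$ is connected and has full measure.

After merging equal projections, the Gaussian kernel matrix is strictly totally positive. Positive diagonal scalings preserve this property, and such matrices have simple positive eigenvalues [18]. Hence on $\mathcal U$ the eigenvalue $\mu$ of $P$ is positive and simple. It is therefore analytic in $\theta$, and so is its spectral projection $\Pi$.

We claim that
$$J(\theta)=\lim_{k\to\infty}\mu^{-k}\,\Pi z_k$$
exists and is analytic on $\mathcal U$. Fix $\theta_0\in\mathcal U$, and choose $\mu_1$ with $\mu_1^2<\mu(\theta_0)<\mu_1$. On a small complex neighborhood of $\theta_0$, the iterates enter a ball on which the map contracts by the factor $\mu_1$. So $|z_k|\le C\mu_1^k$ uniformly on that neighborhood. Since $\Pi z_{k+1}=\mu\Pi z_k+O(|z_k|^2)$, the sequence defining $J$ converges uniformly there. This proves the claim.

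Now let $\theta$ be a basis vector from group 1. There are exactly two projected values, with multiplicities $M_1\ne n-M_1$. The vector $K\mathbf 1$ is then not constant, so $b^\star=a^\star$ is not constant, and $z_0\ne0$. The ratio of the two values of $B_k$ evolves by an invertible Möbius map, whose attracting fixed point has multiplier $\mu$. Such a map is conjugate to $w\mapsto\mu w$. Hence $J(\theta)\neq0$ at this direction.

An analytic function on the connected set $\mathcal U$ that is not identically zero is nonzero almost everywhere. So $J\ne0$ almost everywhere, and at every such direction $\liminf_k|z_k|^{1/k}\ge\mu$. ∎
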